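# RankLin: Optimal Opportunistic Learning for Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear contextual bandits in which the regret of each time slot is multiplied by an observed variation factor. For i.i.d. factors in $[0,1]$ with distribution function $F$, we show that the role usually played by $\log T$ is taken by
$$\Phi(T)=\int_0^1\log\min\{T,\,1/F(\ell)\}\,d\ell .$$
Our algorithm, RankLin, sets its confidence level from the rank of the current factor. Its expected regret is $O(1+\Phi(T))$ for adaptively chosen arm sets with a positive gap, without knowledge of $F$, $T$ or the gap. For factors in $\{\epsilon_0,1-\epsilon_1\}$, this improves the $O(\epsilon_0(\log T)^2+\log T)$ bound of AdaLinUCB to $O(\epsilon_0\log T+1)$, with a coefficient of $\log T$ that is minimax optimal up to an absolute constant. For stationary Gaussian instances we also find the exact leading constant. In particular, on instances that ordinarily need logarithmic regret, bounded regret is attainable if and only if $\int_0^1\log(1/F(\ell))\,d\ell<\infty$.

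## 1 Introduction

A bandit learner pays for information by pulling suboptimal arms. In many systems the price changes from slot to slot and is visible in advance, so the learner can choose when to pay. Guo, Wang and Liu [2019] formalized this for linear payoffs as the *opportunistic contextual bandit*. Their algorithm, AdaLinUCB, shrinks its exploration bonus as the price rises. Two scenarios show what their analysis leaves open.

**Motivating scenario 1: occasional idle periods.** A network carries no real traffic in a fraction $\rho$ of the slots, and experiments in those slots are free. One would hope for a finite total loss. The bound for AdaLinUCB still grows like $\rho^{-1}\log T$, and it also grows linearly with the number of context values.

**Motivating scenario 2: small but positive returns.** The value of a customer visit is uniform on $[0,1]$. No experiment is free, but a patient learner can find arbitrarily cheap ones. Waiting has its own cost, because the current recommendation may be wrong. A fixed threshold between cheap and expensive slots cannot express this trade-off.

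**Exploration by rank.** Our rule is that a slot whose price lies at quantile $u$ demands an error probability polynomially small in $u$. The learner explores in that slot only if its evidence falls short of the demand. As evidence accumulates, exploration moves to cheaper slots.

**Contributions.** We prove a finite-time bound in terms of $\Phi(T)$ for every distribution of the variation factor on $[0,1]$ (Theorems 1 and 2). It holds in expectation and with high probability. It needs neither finitely many context values nor a single optimal context, both of which Guo et al. assume. Theorem 3 shows that its coefficient of $\log T$ is optimal up to an absolute constant. For stationary Gaussian instances, Theorem 4 gives matching upper and lower bounds with leading term $c(\theta_\star)\Phi(T)$, where $c(\theta_\star)$ is the optimal constant of the ordinary bandit. To our knowledge, this characterization is new even for $K$-armed bandits.

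## 2 Related Work

Tracà et al. [2021] study $K$-armed bandits with a known reward multiplier. Wu et al. [2018] introduce opportunistic $K$-armed bandits. They prove expected regret $O(\epsilon_0\log T\sum_a1/\Delta_a)+O(1)$ for binary loads with $\epsilon_1$ small, and a logarithmic bound for continuous loads. Guo et al. [2019] treat linear payoffs, and theirs is the closest work to ours. Neither of the last two papers has a matching lower bound.

Degenne et al. [2018] give a $K$-armed learner a free observation with probability $\rho$ and show that regret scales with $\log(1/\rho)$. Their lower bound stops the clock before free observations become plentiful. We apply that idea at every price level simultaneously. Hou et al. [2026] consider a different model, with an initial free phase.

For ordinary linear bandits, Abbasi-Yadkori et al. [2011] and Oh and Lee [2026] give gap-dependent bounds that are polylogarithmic in $T$. Zhang et al. [2023] obtain $\tilde O(d(d+\log(1/\delta))/\Delta)$ with probability $1-\delta$, independently of $T$. Thus the horizon can already be removed at a fixed failure probability. Taking $\delta=1/T$ to control the expectation brings $\log T$ back, and it is in *expected* regret that we go beyond these results. The optimal coefficient of $\log T$ for stationary instances is due to Lattimore and Szepesvári [2017] and Hao et al. [2020]; see also Tirinzoni et al. [2020].

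Several of our tools are borrowed. Staged elimination comes from Auer [2002] and Chu et al. [2011]. Regression on uncertain samples only is used in KWIK learning [Li et al., 2008], and at multiple scales by He et al. [2021] and Zhang et al. [2023]. Random confidence levels appear in Vaswani et al. [2020], and charging non-optimistic slots to optimistic ones is familiar from Agrawal and Goyal [2013]. Our second algorithm estimates and then verifies, in the spirit of Chernoff [1959], and explores with probability exponentially small in the evidence, as in Honda and Takemura [2011]. What we add is to draw this randomness from the rank of the price, and to bound the regret above each rank over an infinite horizon.

## 3 System Model

We write $\|x\|_A=\sqrt{x^\top Ax}$ and take $1/0=\infty$. Logarithms without a base are natural.

In slot $t$ the learner sees a finite nonempty set $\mathcal D_t\subset\mathbb R^d$ of arms, identified with their context vectors, and a variation factor $L_t$. It pulls $x_t\in\mathcal D_t$ and observes the nominal reward $r_t=\langle x_t,\theta_\star\rangle+\eta_t$. The actual reward is $L_tr_t$.

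The *gap* of $x\in\mathcal D_t$ is $\max_{y\in\mathcal D_t}\langle y-x,\theta_\star\rangle$, and $R_t$ is the gap of $x_t$. The nominal and actual expected regrets are
$$\mathbf R(T)=\mathbb E\sum_{t\le T}R_t,\qquad \tilde{\mathbf R}(T)=\mathbb E\sum_{t\le T}L_tR_t .$$
The learner seeks to minimize $\tilde{\mathbf R}(T)$. Throughout, the $L_t$ are i.i.d. in $[0,1]$, with $F(\ell)=\mathbb P\{L_t\le\ell\}$, and
$$\Phi(T)=\int_0^1\log\min\{T,1/F(\ell)\}\,d\ell\ \le\ \log T .$$

## 4 The RankLin Algorithm

The inputs are a noise level $\sigma>0$ and a number $\delta\in(0,1]$. One may take $\delta=1$ if only expected regret matters.

**Ranks.** Draw independent uniform variables $\xi_t,\xi_t'$ on $(0,1)$. Let $K_t$ be the rank of $(L_t,\xi_t)$ among $(L_s,\xi_s)_{s\le t}$, in increasing lexicographic order. Set
$$U_t=(K_t-\xi_t')/t,\qquad j_t=\lceil\log_2(1/U_t)\rceil. \tag{1}$$
Cheap slots have a small rank $U_t$ and a large *level* $j_t$.

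**Estimators.** For each $k\ge1$ and $\lambda\in\{1,2,4,\dots\}$, estimator $(k,\lambda)$ keeps a matrix $A$ and a vector $b$, initially $\lambda I_d$ and $0$. Its prediction at $x$ is $\langle x,A^{-1}b\rangle$. It *covers* $x$ if
$$2\sqrt\lambda\,\|x\|_{A^{-1}}\le2^{-k}. \tag{2}$$
At the end of slot $t$, every estimator that does not cover $x_t$ *stores* the sample, by adding $x_tx_t^\top$ to $A$ and $r_tx_t$ to $b$.

**Strengths.** If $\|x\|_2\le2^{-k}$, put $\Lambda_k(x)=\infty$ and $p_k(x)=0$. Otherwise let $\Lambda_k(x)$ be the largest $\lambda$ for which $(k,\lambda)$ covers $x$, and let $p_k(x)$ be that estimator's prediction. If there is none, put $\Lambda_k(x)=0$. The strength demanded at level $j$ is
$$\beta_k(j)=1+\sigma^2\big(9dk+6j+2\log(1/\delta)\big).$$

> **Algorithm 1: RankLin.** In slot $t$:
>
> 1. Observe $\mathcal D_t$ and $L_t$, and compute $j_t$. Put $S_1=\mathcal D_t$ and $h_t=\lceil2\log_2(t+1)\rceil$.
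> 2. For $k=1,\dots,h_t$:
>    - If $\min_{x\in S_k}\Lambda_k(x)<\beta_k(j_t)$, pull a minimizer and go to step 4.
>    - Otherwise put $S_{k+1}=\{x\in S_k:\ p_k(x)\ge\max_{y\in S_k}p_k(y)-2^{1-k}\}$.
> 3. Pull any arm of $S_{h_t+1}$.
> 4. Observe $r_t$ and update the estimators.

Elimination always uses the strongest available prediction. This lets cheap slots correct errors that would otherwise persist in expensive ones.

For arms in the unit ball, $A\preceq(\lambda+t)I_d$ in slot $t$. Hence (2) and $\|x\|_2>2^{-k}$ force $\lambda<t$. So the strengths are well defined, and only $O(\log^2(t+1))$ estimators are consulted. Each can be created when first needed by replaying the history.

## 5 Performance Analysis

We make three assumptions.

- **i.** $\|\theta_\star\|_2\le1$, and $\|x\|_2\le1$ for every arm.
- **ii.** Given the past, $\mathcal D_t$ and $x_t$, the noise satisfies $\mathbb E\,e^{s\eta_t}\le e^{s^2\sigma^2/2}$ for all real $s$.
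- **iii.** The environment draws each arm set and each noise value from a law that may depend on all preceding arm sets, pulled arms and nominal rewards. It has no other access to the variation factors or to the learner's random numbers.

Other norm bounds reduce to assumption i by rescaling. Assumption iii allows any fixed sequence of arm sets, as well as adaptive ones. It is discussed in Section 5.5.

### 5.1 RankLin under Binary-Valued Variation

Let $L_t\in\{\epsilon_0,1-\epsilon_1\}$, where $\epsilon_0<1-\epsilon_1$ and $\mathbb P\{L_t=\epsilon_0\}=\rho>0$. In Theorems 1 and 2, $C$ is an absolute constant.

**Theorem 1.** *Suppose every positive gap is at least $\Delta\in(0,2]$, and put $\iota=\log_2(8/\Delta)$. For every $T$, RankLin satisfies*
$$\sum_{t\le T}L_tR_t\le\frac{Cd\iota}{\Delta}\Big[\epsilon_0\,\sigma^2\log T+(1-\epsilon_1)\Big(1+\sigma^2\Big(d\iota+\log\frac1{\rho\delta}\Big)\Big)\Big]$$
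*both in expectation and with probability at least $1-\delta$.*

*Proof Sketch:* We show that, over an infinite horizon, the slots with $U_t>u$ have expected nominal regret $O(1+\log(1/u))$. When the level of a slot is high enough for its predictions to be accurate, its regret is charged to a stored sample, and each estimator stores boundedly many. A slot with too low a level is charged to the chance that its level could have been high enough. Integrating over price levels gives the result. The full proof is in Appendix B.

**Remark 1.** At fixed noise level and failure probability, the bound in Theorem 1 of Guo et al. [2019] is at least of order
$$\frac{\epsilon_0(\log T)^2}{\Delta}+(1-\epsilon_1)\,d^2\Big(\frac{\Delta_{\max}}{\rho\Delta^2}+\frac{N-1}\Delta\Big)\log T,$$
where $N$ counts the context values and $\Delta_{\max}$ is the largest gap. Our bound removes a factor $\log T$ from each term, replaces $1/\rho$ by $\log(1/\rho)$, and does not involve $N$. For $\epsilon_0=0$ it is independent of $T$.

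### 5.2 RankLin under General Variation

The next result covers continuous factors and needs no gap assumption.

**Theorem 2.** *For every $F$, $T$ and $\Delta\in(0,2]$, with $\iota=\log_2(8/\Delta)$, RankLin satisfies*
$$\sum_{t\le T}L_tR_t\mathbf 1\{R_t\ge\Delta\}\le\frac{Cd\iota}{\Delta}\Big[1+\sigma^2\Big(\Phi(T)+d\iota+\log\frac1\delta\Big)\Big]$$
*both in expectation and with probability at least $1-\delta$.*

**Remark 2.** If $\Delta$ is the minimum gap, the left side is the whole actual regret. In general the omitted slots cost at most $\Delta T$. Taking $\Delta=\min\{2,d/\sqrt T\}$ shows that the same algorithm has regret $\tilde O(d\sqrt T)$ on all instances, for fixed $\sigma$.

### 5.3 A Minimax Lower Bound

The factor $\iota$ in front of $\log T$ is necessary.

**Theorem 3.** *Let $d\ge2$ and $0<\Delta<1/16$. Let $L_t\ge\epsilon_0>0$ almost surely, and let the noise be i.i.d. $\mathcal N(0,\sigma^2)$. Let $\tilde{\mathbf R}^*(T)$ be the minimax expected actual regret over parameters and deterministic arm sequences that satisfy assumption i and have all positive gaps at least $\Delta$. Then*
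$$\liminf_{T\to\infty}\frac{\tilde{\mathbf R}^*(T)}{\log T}\ge\frac{\epsilon_0\sigma^2(d-1)}{9\Delta}\log_4\frac1{16\Delta}.$$

The proof is in Appendix C. For $\Delta\le1/64$, this matches the coefficient of $\log T$ in Theorem 1 up to an absolute constant.

### 5.4 The Exact Problem-Dependent Regret

In a *stationary Gaussian instance*, the noise is i.i.d. $\mathcal N(0,\sigma^2)$. The sets $\mathcal D_t$ are i.i.d. from a known finite family $\mathfrak D$, with unknown probabilities $\nu(D)>0$. The union $\mathcal X$ of the family spans $\mathbb R^d$. The parameter ranges over the set $\Theta$ of all $\theta\in\mathbb R^d$ under which no two arms of the same set have equal means. No norm bound is imposed.

A policy that is not told the horizon is *consistent* if $\tilde{\mathbf R}(T)=o(T^a)$ for every $a>0$ and every $\theta\in\Theta$.

Let $\pi_\theta(D)$ be the best arm of $D$ under $\theta$. Define
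$$\Delta_\theta(D,y)=\langle\theta,\pi_\theta(D)-y\rangle,\qquad g_\theta(x)=\min_{D\ni x}\Delta_\theta(D,x),\qquad H(w)=\sum_{x\in\mathcal X}w_xxx^\top.$$
Let $c(\theta)$ be the infimum of $\sum_xw_xg_\theta(x)$ over $w\in(0,\infty)^{\mathcal X}$ subject to
$$2\sigma^2\|\pi_\theta(D)-y\|^2_{H(w)^{-1}}\le\Delta_\theta(D,y)^2\quad\text{for all }D\in\mathfrak D,\ y\in D. \tag{3}$$
This is the allocation problem of Lattimore and Szepesvári [2017] and Hao et al. [2020], written with finite weights. For a $K$-armed bandit, $c(\theta)=\sum_{a:\Delta_a>0}2\sigma^2/\Delta_a$.

To attain this constant we use a second algorithm based on the same ranks.

> **Algorithm 2: RankTrack.** Put $Q_0=0$ and run blocks $m=1,2,\dots$. During block $m$, slot $t$ is an *exploring slot* if $U_t\le e^{-Q_{m-1}}$. In any other slot, pull $\pi_{m-1}(\mathcal D_t)$ and discard the reward. The exploring slots of block $m$ perform the following steps.
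>
> 1. **Pilot.** Collect $\lceil\sqrt m\rceil$ rewards of each $x\in\mathcal X$. When no needed arm is offered, pull any arm and discard the reward. Let $\hat\theta$ be the least-squares estimate, which lies in $\Theta$ almost surely. Put $\pi_m=\pi_{\hat\theta}$.
> 2. **Plan.** Minimize $\sum_xw_xg_{\hat\theta}(x)$ over $w\in[1/m,m]^{\mathcal X}$ subject to (3) at $\hat\theta$. If this is infeasible, take $w\equiv m$. Put $n_x=\lceil(1+m^{-1/8})mw_x\rceil$.
> 3. **Sample.** Collect $n_x$ fresh rewards of each $x$, using only sets that attain $g_{\hat\theta}(x)$. When no such needed pull is offered, pull $\pi_m(\mathcal D_t)$ and discard the reward. Let $\tilde\theta$ be the least-squares estimate from these rewards, and put $V=\sum_xn_xxx^\top$.
> 4. **Test.** The block *passes* if $\langle\tilde\theta,v\rangle\ge\sigma\sqrt{2(m+\sqrt m)}\,\|v\|_{V^{-1}}$ for every $v=\pi_m(D)-y$ with $y\in D\in\mathfrak D$.
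> 5. **Credit.** If the block fails, put $Q_m=0$. If it passes, put $Q_m=Q_{m-1}+m$ when $m>1$ and $\pi_m=\pi_{m-1}$, and $Q_m=m$ otherwise.

**Theorem 4.** *Fix a stationary Gaussian instance with $\theta_\star\in\Theta$, and let $\varepsilon>0$.*

1. *For every $F$ and every consistent policy, even one that knows $F$, there is a constant $C_\varepsilon$ such that for all $T$,*
$$\tilde{\mathbf R}(T)\ge(c(\theta_\star)-\varepsilon)\,\Phi(T)-C_\varepsilon .$$
2. *There is a constant $C_\varepsilon'$ such that for all $F$ and $T$, RankTrack satisfies*
$$\tilde{\mathbf R}(T)\le(c(\theta_\star)+\varepsilon)\,\Phi(T)+C'_\varepsilon .$$
*In particular, RankTrack is consistent.*

The proof is in Appendix D. Since $\Phi(T)$ increases to $\int_0^1\log(1/F(\ell))\,d\ell$, we obtain the following.

**Corollary 1.** *Suppose $c(\theta_\star)>0$. A consistent policy with bounded regret at $\theta_\star$ exists if and only if*
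$$\int_0^1\log\frac1{F(\ell)}\,d\ell<\infty .$$
*If the integral diverges, the optimal regret among consistent policies is $(1+o(1))\,c(\theta_\star)\Phi(T)$.*

**Remark 3.** The guarantees of Guo et al. concern policies that see $L_t$ only through $\mathbf 1\{L_t\le l\}$, for a fixed $l$ with $F(l)>0$. Conditioning on these indicators gives $\tilde{\mathbf R}(T)\ge\mathbb E[L_1\mid L_1\le l]\,\mathbf R(T)$. Suppose the factors are uniform and $c(\theta_\star)>0$. By Lemma 5 below, every consistent policy of this kind has regret $\Omega(\log T)$, whereas the optimal regret is bounded. A sharper analysis of a single-threshold rule therefore cannot reach our bounds.

### 5.5 Discussions on the Assumptions

Guo et al. do not list assumption iii, although their analysis of LinUCB uses the independence of $L_t$ from the nominal regret. Some such condition is necessary for a bound in terms of $\Phi$. If the free slots offer only the optimal arm, the remaining slots can form an ordinary bandit with logarithmic regret.

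The exact constant is proved only for stationary Gaussian instances, and RankTrack is designed for that asymptotic statement. The finite-time guarantees belong to RankLin, whose absolute constants we have not optimized.

## 6 Examples

We report no simulations. Direct integration gives the following values of $\Phi$.

| Variation factor | $\Phi(T)$ |
|---|---|
| $L_t\equiv1$ | $\log T$ |
| Binary, as in Section 5.1 | $\epsilon_0\log T+(1-\epsilon_1-\epsilon_0)\log\min\{T,1/\rho\}$ |
| $F(\ell)=e^{1-1/\ell^2}$ | $2\sqrt{1+\log T}-2$ |
| $F(\ell)=e^{1-1/\ell}$ | $\log(1+\log T)$ |
| $F(\ell)=\ell^a$, $a>0$ | $a(1-T^{-1/a})$ |

Optimal rates strictly between bounded and logarithmic therefore occur. A beta distribution satisfies $F(\ell)\ge b\ell^a$ for some $a,b>0$. So the beta factors simulated by Guo et al. admit bounded expected regret, although no slot is ever free.

## 7 Conclusions

The value of opportunistic exploration is determined by the lower tail of the variation factor, through $\Phi(T)$. Choosing the confidence level by rank attains this rate without knowledge of the distribution, and attains the optimal constant on stationary Gaussian instances. Variation factors that are dependent over time, or correlated with the contexts, remain open.

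## Appendix A. Preparatory Results

The first lemma converts bounds in terms of ranks into bounds on actual regret. Its first assertion is Rényi's classical independence of sequential ranks, in the smoothed form used in conformal prediction [Vovk et al., 2005].

**Lemma 1.** *The $U_t$ are i.i.d. uniform on $(0,1)$. Fix $T$ and $\gamma\in(0,1]$, and put $u_\ell=\frac\gamma2\max\{F(\ell),1/T\}$. There is a random variable $W\ge0$ with $\mathbb EW\le4\gamma$ such that, for all random variables $Y_t\in[0,\bar Y]$,*
$$\sum_{t\le T}L_tY_t\le\int_0^1\sum_{t\ge1}Y_t\mathbf 1\{U_t>u_\ell\}\,d\ell+\bar YW .$$
*Moreover, $\int_0^1\log(1/u_\ell)\,d\ell=\Phi(T)+\log(2/\gamma)$.*

*Proof.* The pairs $(L_s,\xi_s)_{s\le t}$ are i.i.d. and almost surely distinct. Their ordering is therefore a uniform permutation, independent of their unordered set. Permutations correspond bijectively to sequences $(K_1,\dots,K_t)$ with $1\le K_s\le s$. This proves the first assertion. It also shows that $U_t$ is independent of $N_t=\#\{s\le t:L_s\le\ell\}$.

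Since $L_t=\int_0^1\mathbf 1\{L_t>\ell\}\,d\ell$, the inequality holds with
$$W=\int_0^1\sum_{t\le T}\mathbf 1\{L_t>\ell,\ U_t\le u_\ell\}\,d\ell .$$
If $F(\ell)<1/T$, the inner sum has mean at most $Tu_\ell=\gamma/2$.

Suppose $F(\ell)\ge1/T$. The event $L_t>\ell$ implies $K_t\ge N_t+1$, and so $tU_t\ge N_t$. By independence and the Chernoff bound,
$$\mathbb P\{L_t>\ell,\ U_t\le u_\ell\}\le u_\ell\,\mathbb P\{N_t\le tF(\ell)/2\}\le u_\ell\,e^{-tF(\ell)/8}.$$
The sum over $t$ is at most $8u_\ell/F(\ell)=4\gamma$. The final identity follows from the definition of $\Phi$. ∎

Both algorithms use the variation factors only through the ranks. By assumption iii, $U_t$ is therefore independent of $\mathcal D_t$ together with all earlier sets, ranks, arms and rewards.

**Lemma 2.** *At all times, estimator $(k,\lambda)$ has stored at most $56dk4^k\lambda$ samples, and $\log\det(A/\lambda)\le7dk$.*

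*Proof.* Suppose $n$ samples have been stored, and put $y=n/(d\lambda)$. By (2), each one multiplied $\det A$ by more than $1+4^{-k-1}/\lambda$. We use $\log(1+s)\ge s/2$ on $[0,1]$, and the arithmetic-geometric mean inequality for the eigenvalues of $A$, to get
$$\frac{dy}{8\cdot4^k}\le\log\det(A/\lambda)\le d\log(1+y).$$
As $\log(1+y)\le\sqrt y$, it follows that $y\le2^{4k+6}$. Hence $\log(1+y)\le7k$. Substituting this into the display proves both claims. ∎

Call estimator $(k,\lambda)$ *accurate* if, at all times, its prediction at every covered $x$ is within $2^{-k}$ of $\langle x,\theta_\star\rangle$. Let $Z$ be the least $j\ge1$ such that all estimators $(k,\lambda)$ with $\lambda\ge\beta_k(j)$ are accurate. Let $\lambda_k(j)$ be the least power of two that is at least $\beta_k(j)$.

**Lemma 3.** *$\mathbb P\{Z>j\}\le\delta e^{-3j}$ for all $j\ge1$.*

*Proof.* We use Theorem 2 of Abbasi-Yadkori et al. [2011]. For ridge regression with predictable covariates, conditionally $\sigma$-sub-Gaussian noise and $\|\theta_\star\|_2\le1$, it states that with probability at least $1-\zeta$, at all times,
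$$\|A^{-1}b-\theta_\star\|_A\le\sqrt\lambda+\sigma\sqrt{\log\det(A/\lambda)+2\log(1/\zeta)}.$$
It applies to each estimator, because the decision to store slot $t$ does not use $r_t$.

For $\lambda\ge\beta_k(j)$, take $\zeta=\exp(-(\lambda/\sigma^2-7dk)/2)$. By Lemma 2, the right side is at most $2\sqrt\lambda$. The Cauchy–Schwarz inequality and (2) then give accuracy.

If $\lambda=2^i\lambda_k(j)$, then $\zeta\le q_k^{2^i}$, where $q_k=\delta e^{-k-3j}\le e^{-4}$. A union bound over $i\ge0$ and $k\ge1$ gives
$$\mathbb P\{Z>j\}\le\sum_{k\ge1}\frac{q_k}{1-q_k}\le\delta e^{-3j}.\qquad∎$$

For the lower bounds we use the Bretagnolle–Huber inequality and the chain rule for relative entropy [Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1]. With Gaussian noise, they give, for any event $E$ determined by the first $n$ slots,
$$\frac1{2\sigma^2}\,\mathbb E_\theta\sum_{t\le n}\langle x_t,\theta-\theta'\rangle^2\ \ge\ \log\frac1{2\big(\mathbb P_\theta(E)+\mathbb P_{\theta'}(E^c)\big)}. \tag{4}$$

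## Appendix B. Proof for Theorems 1 and 2

In slot $t$, the nested sets $S_1\supseteq S_2\supseteq\cdots$ do not depend on $j_t$. The level determines only where the loop stops. Let $\kappa_t(j)$ be the stage at which it would stop if $j_t=j$, with value $h_t+1$ if it would reach step 3. Then $\kappa_t(j)$ is nonincreasing in $j$, and it is determined before $U_t$ is revealed.

**Lemma 4.**

1. *If $j\ge Z$ and $k=\kappa_t(j)$, every arm of $S_k$ has gap at most $2^{3-k}$.*
2. *If $j_t\le j$ and $\kappa_t(j_t)=k\le h_t$, estimator $(k,\lambda_k(j))$ stores slot $t$.*

*Proof.* For $k=1$, the first claim holds because gaps are at most $2$. At each stage $i<k$, all arms of $S_i$ have strength at least $\beta_i(j)$, so their predictions have error at most $2^{-i}$. By induction, an optimal arm survives each such stage. Every survivor of stage $i$ then has gap at most $2^{1-i}+2\cdot2^{-i}=2^{2-i}$. Take $i=k-1$.

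For the second claim, $\Lambda_k(x_t)<\beta_k(j_t)\le\lambda_k(j)$. Since $\Lambda_k(x_t)$ is the largest covering value, estimator $(k,\lambda_k(j))$ does not cover $x_t$. ∎

Put $k_t=\kappa_t(\max\{j_t,Z\})$ and $Y_t=R_t\mathbf 1\{R_t\ge\Delta\}$. The pulled arm lies in $S_{\kappa_t(j_t)}\subseteq S_{k_t}$. Hence
$$Y_t\le2^{3-k_t}\,\mathbf 1\{k_t\le\iota\}. \tag{5}$$
The slots with $k_t=h_t+1$ contribute at most $\sum_{t\ge1}4/(t+1)^2\le3$. In B.1 and B.2 we consider only slots with $k_t\le h_t$.

By Lemma 2, estimator $(k,\lambda_k(j))$ stores at most $B_k(j)=112dk4^k\beta_k(j)$ samples. Define
$$\Gamma(j)=\sum_{1\le k\le\iota}2^{3-k}B_k(j)\le\frac{2^{14}d\iota}{\Delta}\Big[1+\sigma^2\Big(9d\iota+6j+2\log\frac1\delta\Big)\Big]. \tag{6}$$
The function $\Gamma$ is affine and increasing, and $\Gamma(j)\le j\Gamma(1)$ for $j\ge1$.

### B.1 Regret for slots with low rank

Fix $u\in(0,1)$ and put $j=\lceil\log_2(1/u)\rceil$. Consider a slot with $j_t\ge Z$ and $U_t>u$. It has $j_t\le j$ and $k_t=\kappa_t(j_t)$. By Lemma 4, estimator $(k_t,\lambda_{k_t}(j))$ stores it. Hence at most $B_k(j)$ such slots have $k_t=k$. By (5), their total contribution is at most $\Gamma(j)$.

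### B.2 Regret for slots with high rank

Let $M_{k,j}$ count all slots $t\ge1$ with $\kappa_t(j)=k\le h_t$. By (5), the slots with $j_t<Z$ contribute at most
$$X=\sum_{j\ge2}\mathbf 1\{Z=j\}\sum_{1\le k\le\iota}2^{3-k}M_{k,j}.$$

Fix $k$ and $j$, without conditioning on $Z$. Whether $M_{k,j}$ counts slot $t$ is determined before $U_t$ is revealed. Along the counted slots, the indicators $\mathbf 1\{j_t=j\}$ are therefore independent trials with success probability $2^{-j}$. If there are finitely many such slots, extend the sequence by independent trials.

By Lemma 4, estimator $(k,\lambda_k(j))$ stores every counted slot that is a success. So $M_{k,j}$ is at most the waiting time for $n=\lfloor B_k(j)\rfloor+1$ successes. That waiting time has second moment at most $n(n+1)4^j$, which gives
$$(\mathbb EM_{k,j}^2)^{1/2}\le2^{j+1}B_k(j).$$
Lemma 3 gives $\mathbb P\{Z=j\}^{1/2}\le4^{1-j}$. By the Cauchy–Schwarz inequality,
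$$\mathbb EX\le\sum_{j\ge2}4^{1-j}2^{j+1}\Gamma(j)\le8\Gamma(1)\sum_{j\ge2}j2^{-j}=12\Gamma(1).$$

### B.3 Combining the bounds

We have shown that almost surely, for every $u\in(0,1)$,
$$\sum_{t\ge1}Y_t\mathbf 1\{U_t>u\}\le\Gamma\big(1+\log_2(1/u)\big)+X+3 .$$
Apply Lemma 1 with $\gamma=\delta/2$ and $\bar Y=2$. Because $\Gamma$ is affine,
$$\sum_{t\le T}L_tY_t\le\Gamma\Big(1+\frac{\Phi(T)+\log(4/\delta)}{\log2}\Big)+X+3+2W .$$
Here $\mathbb EX\le12\Gamma(1)$ and $\mathbb EW\le2\delta$. Together with (6) and $d\iota/\Delta\ge1$, this proves Theorem 2 in expectation.

By Lemma 3 and Markov's inequality, the event $\{Z=1,\ W\le4\}$ has probability at least $1-\delta e^{-3}-\delta/2\ge1-\delta$. On this event $X=0$, which proves the high-probability statement.

For Theorem 1, divide every $L_t$ by $1-\epsilon_1$. This changes neither the ranks nor the actions. The rescaled factors satisfy
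$$\Phi(T)\le\frac{\epsilon_0}{1-\epsilon_1}\log T+\log\frac1\rho .$$
Apply Theorem 2 and multiply by $1-\epsilon_1$. ∎

## Appendix C. Proof for Theorem 3

Put $q=\lfloor\log_4(1/(16\Delta))\rfloor$. For $1\le i<d$ and $0\le k\le q$, define
$$y_{i,k}=\tfrac12(4^{-k}e_i-e_d),\qquad\theta=4\Delta e_d,\qquad\theta^{i,k}=\theta+8\Delta4^ke_i .$$
All these vectors lie in the unit ball. Phase $(i,k)$ offers $\{0,y_{i,k}\}$ for $n=\lfloor T/(d(q+1))\rfloor$ slots. The phases occur in order of decreasing $k$, and any remaining slots offer only $0$.

Under $\theta$, every $y_{i,k}$ has mean $-2\Delta$. Under $\theta^{i,k}$, arm $y_{i,k'}$ has mean $4\Delta4^{k-k'}-2\Delta$, and the other means are unchanged. So all positive gaps are at least $\Delta$, and $y_{i,k}$ has mean $2\Delta$ under $\theta^{i,k}$.

We may assume that the policy has expected actual regret at most $\sqrt T$ on all these instances. Let $E$ be the event that it pulls $y_{i,k}$ in more than half of phase $(i,k)$. By Markov's inequality, both $\mathbb P_\theta(E)$ and $\mathbb P_{\theta^{i,k}}(E^c)$ are at most $\sqrt T/(\epsilon_0\Delta n)=O(T^{-1/2})$.

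Let $n_{i,k}$ be the expected number of pulls of $y_{i,k}$ under $\theta$. Applying (4) at the end of phase $(i,k)$ gives
$$\frac{8\Delta^2}{\sigma^2}\sum_{k'\ge k}16^{k-k'}n_{i,k'}\ge\tfrac12\log T-O(1).$$
Sum over $i$ and $k$, using $\sum_{s\ge0}16^{-s}=16/15$. The actual regret under $\theta$ is then at least
$$2\Delta\epsilon_0\sum_{i,k}n_{i,k}\ge\frac{15\,\epsilon_0\sigma^2(d-1)(q+1)}{128\,\Delta}\log T-O(1).$$
Since $15/128>1/9$ and $q+1\ge\log_4(1/(16\Delta))$, the theorem follows. ∎

## Appendix D. Proof for Theorem 4

Write $\theta=\theta_\star$, $c=c(\theta)$, $g=g_\theta$ and $\pi_\star=\pi_\theta$. Let $\Delta_{\max}$ be the largest gap.

### D.1 Lower bound

If $\mathbb EL_1=0$, then $\Phi\equiv0$ and there is nothing to prove. Assume $\mathbb EL_1>0$. The next lemma adapts the lower bound of Lattimore and Szepesvári [2017] and Hao et al. [2020]. We include a proof because our notion of consistency concerns actual regret.

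**Lemma 5.** *Every consistent policy satisfies $\liminf_n\mathbf R(n)/\log n\ge c$.*

*Proof.* Suppose the lower limit is a finite number $a$. Let $n_x(n)$ be the expected number of pulls of $x$ in $n$ slots. Choose a subsequence along which $\mathbf R(n)/\log n\to a$ and $n_x(n)/\log n\to w_x\in[0,\infty]$ for every $x$. Put $I=\{x:w_x=\infty\}$. Since $\mathbf R(n)\ge\sum_xg(x)n_x(n)$, we have $g=0$ on $I$ and $\sum_{x\notin I}w_xg(x)\le a$.

Fix $D$ and a suboptimal $y\in D$, and put $v=\pi_\star(D)-y$. We claim that
$$h\perp I\ \text{ and }\ \langle h,v\rangle=\langle\theta,v\rangle\quad\Longrightarrow\quad\sum_{x\notin I}w_x\langle h,x\rangle^2\ge2\sigma^2. \tag{7}$$
For all but finitely many $s>1$, the parameter $\theta'=\theta-sh$ lies in $\Theta$. Under $\theta'$, the arm $\pi_\star(D)$ is suboptimal in $D$.

Among the slots $t\le n$ with $\mathcal D_t=D$, let $G$ be the sum of $L_t$ over those with $x_t\ne\pi_\star(D)$, and let $G'$ be the sum over the rest. Put $b=\nu(D)\mathbb EL_1/4$. By Hoeffding's inequality, $G+G'\ge2bn$ except with exponentially small probability. By consistency and Markov's inequality, both $\mathbb P_\theta\{G\ge bn\}$ and $\mathbb P_{\theta'}\{G'\ge bn\}$ are at most $n^{-1+o(1)}$. Applying (4) with $E=\{G\ge bn\}$ gives
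$$s^2\sum_xn_x(n)\langle h,x\rangle^2\ge(2\sigma^2-o(1))\log n .$$
Pass to the limit along the subsequence and let $s\downarrow1$. This proves (7).

Now fix $\varepsilon>0$. Put $w^M_x=M$ on $I$, and $w_x^M=(1+\varepsilon)w_x+\varepsilon$ elsewhere. We show that $w^M$ satisfies (3) for large $M$. Recall that
$$\min\big\{\|h\|_H^2:\langle h,v\rangle=\langle\theta,v\rangle\big\}=\langle\theta,v\rangle^2/\|v\|^2_{H^{-1}}.$$
If the constraint for $v$ failed for arbitrarily large $M$, there would be vectors $h_M$ with $\langle h_M,v\rangle=\langle\theta,v\rangle$ and $\sum_xw^M_x\langle h_M,x\rangle^2<2\sigma^2$. They are bounded, because $\mathcal X$ spans $\mathbb R^d$ and the weights are at least $\varepsilon$. Any limit point is orthogonal to $I$ and contradicts (7).

Hence $c\le(1+\varepsilon)a+\varepsilon\sum_xg(x)$. Let $\varepsilon\downarrow0$. ∎

To prove part 1, we may assume $\varepsilon<c$. By Lemma 5, there is a constant $C_0$ with $\mathbf R(n)\ge(c-\varepsilon)\log(n+1)-C_0$ for all $n$. For each $\ell$, put $n_\ell=\lfloor\min\{T,1/F(\ell)\}\rfloor$. Then
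$$\begin{aligned}\mathbb E\sum_{t\le T}R_t\mathbf 1\{L_t>\ell\}&\ge\mathbf R(n_\ell)-\Delta_{\max}n_\ell F(\ell)\\&\ge(c-\varepsilon)\log\min\{T,1/F(\ell)\}-C_0-\Delta_{\max}.\end{aligned}$$
Integrating over $\ell\in[0,1]$ proves part 1.

### D.2 Properties of one block

From here on, implicit constants may depend on the instance and on $\varepsilon$. They do not depend on $F$, because the ranks have the same law for every $F$.

Whether a slot explores does not depend on its arm set or noise. We may therefore generate the sets and noises of exploring slots from their own i.i.d. stream, independent of the ranks. Steps 1–4 use only the data of the current block, so their outcomes are independent across blocks.

While a reward is still needed, each exploring slot supplies one with probability at least $\min_D\nu(D)$. The pilot thus takes $O(\sqrt m)$ exploring slots in expectation. Given the pilot, step 3 takes $O(m^2)$ in expectation. Let $J_m$ be the nominal regret in the exploring slots of block $m$.

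**Lemma 6.** *There is a constant $a>0$ for which the following hold.*

1. *$\mathbb P\{\pi_m\ne\pi_\star\text{ and block }m\text{ passes}\}\le e^{-m-\sqrt m}$.*
2. *$\mathbb P\{\pi_m\ne\pi_\star\text{ or block }m\text{ fails}\}=O(e^{-am^{1/6}})$.*
3. *$\limsup_m\mathbb EJ_m/m\le c$.*

*Proof.* Given the pilot, $\tilde\theta\sim\mathcal N(\theta,\sigma^2V^{-1})$. If $\pi_m(D)\neq\pi_\star(D)$, then $v=\pi_m(D)-\pi_\star(D)$ has $\langle\theta,v\rangle<0$. The Gaussian tail bound for this single $v$ gives claim 1.

Call the pilot *good* if $\|\hat\theta-\theta\|_2\le m^{-1/6}$. The estimate $\hat\theta$ is Gaussian with mean $\theta$ and covariance $O(m^{-1/2})$. So the pilot is good except with probability $O(e^{-am^{1/6}})$. For large $m$, a good pilot has $\pi_m=\pi_\star$ and estimates every gap within a factor $1\pm O(m^{-1/6})$.

Fix $w^\circ$ that satisfies (3) at $\theta$ and has cost at most $c+\varepsilon$. For large $m$ and a good pilot, a multiple $(1+O(m^{-1/6}))w^\circ$ is feasible in step 2. The chosen plan therefore has estimated cost at most $(1+o(1))(c+\varepsilon)$.

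Each planned pull of $x$ has true gap at most $(1+o(1))g_{\hat\theta}(x)$, and the other pulls in step 3 are optimal. So step 3 costs at most $(c+\varepsilon+o(1))m$. The pilot adds $O(\sqrt m)$ to $\mathbb EJ_m$, and step 3 after a bad pilot adds $O(m^2e^{-am^{1/6}})$. Since $\varepsilon$ is arbitrary, claim 3 follows.

Finally, take $m$ large and the pilot good. Feasibility of the plan gives, for each nonzero $v$ in step 4,
$$\frac{\langle\theta,v\rangle}{\sigma\|v\|_{V^{-1}}}\ge\big(1-O(m^{-1/6})\big)\sqrt{2m(1+m^{-1/8})}.$$
This exceeds $\sqrt{2(m+\sqrt m)}$ by $\Omega(m^{3/8})$. A union bound over the finitely many $v$ shows that the block fails with conditional probability $e^{-\Omega(m^{3/4})}$. Claim 2 follows. ∎

### D.3 Regret outside the exploring slots

If $Q_m>0$, then $Q_m=i+\dots+m$ for some $i$ such that blocks $i,\dots,m$ all passed with the same rule. By independence and Lemma 6,
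$$\begin{aligned}\mathbb E\big[e^{Q_m}\mathbf 1\{\pi_m\ne\pi_\star\}\big]&\le\mathbb P\{\pi_m\ne\pi_\star\}+\sum_{i=1}^m\prod_{s=i}^me^{s}e^{-s-\sqrt s}\\&\le O(e^{-am^{1/6}})+me^{-\sqrt m}.\end{aligned}$$
During block $m+1$, each slot explores with probability $e^{-Q_m}$. Given the first $m$ blocks, its expected total duration is therefore $O(m^2)e^{Q_m}$. Its non-exploring slots incur regret only if $\pi_m\ne\pi_\star$. Their expected nominal regret is thus $O(m^2)$ times the last display, which is summable in $m$.

### D.4 Regret in the exploring slots

Fix $z>0$. An exploring slot of block $m$ can have $U_t>e^{-z}$ only if $Q_{m-1}<z$. Since $J_m$ is independent of $Q_{m-1}$, the exploring slots with $U_t>e^{-z}$ have expected nominal regret at most
$$\sum_m\mathbb EJ_m\cdot\mathbb P\{Q_{m-1}<z\}. \tag{8}$$

Let $M$ be the last block that fails or has a wrong rule, with $M=0$ if there is none. By Lemma 6, $\mathbb EM^2<\infty$. Step 5 gives $Q_{m-1}\ge\binom m2-\binom{M+1}2$. Hence $Q_{m-1}<z$ implies $\binom m2<z'$, where $z'=z+\binom{M+1}2$. The sum of all such $m$ is at most $z'+\sqrt{2z'}+1$. Taking expectations,
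$$\sum_mm\,\mathbb P\{Q_{m-1}<z\}\le z+O(1+\sqrt z).$$
By Lemma 6, $\mathbb EJ_m\le(c+\varepsilon/2)m$ for all but finitely many $m$. So (8) is at most $(c+\varepsilon)z+O(1)$.

Adding the bound from D.3, we obtain for all $u\in(0,1)$
$$\mathbb E\sum_{t\ge1}R_t\mathbf 1\{U_t>u\}\le(c+\varepsilon)\log(1/u)+O(1).$$
Lemma 1 with $\gamma=1$ and $\bar Y=\Delta_{\max}$ now gives $\tilde{\mathbf R}(T)\le(c+\varepsilon)\Phi(T)+O(1)$, uniformly in $F$ and $T$. This proves part 2. ∎
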